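# Singular Optimal Control without Ringing: Exact Convergence Conditions for Penalty-Barrier Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-barrier finite element method of Neuenhofen and Kerrigan was designed to prevent ringing on singular arcs. Its convergence theory bounds the optimality gap and the feasibility residual, and both can tend to zero while the control rings. We determine when the control itself converges. Consider nonlinear control-affine problems with a scalar input and regular singular arcs of order at most $k$. Let $p$ be the polynomial degree, $h$ the mesh size, $\omega$ the penalty parameter and $\tau\le\omega$ the barrier parameter, and put $\mu=\tau+h^{2k}$. We prove that the controls converge in $L^2$ for all such problems with a locally unique solution if and only if $h^{2p}/\mu\ll\omega\ll\mu^{1-1/k}$. In particular, $\tau=\omega\gg h^p$ works for all orders at once, even with linear elements. No second-order sufficient condition is needed, and the optimal control may chatter. The proof rests on a high-order interior estimate for the oscillatory part of the discrete control.

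## 1. Introduction

### 1.1. Control-Affine Problems and Ringing

We consider problems in the Lagrange form

$$
\begin{aligned}
\min_{x=(y,u)}\quad &F(x):=\int_\Omega \big(f_0(t,y)+g_0(t,y)u\big)\,dt\\
\text{subject to}\quad &e(x):=\dot y-f(t,y)-g(t,y)u=0,\\
&b(y(t_0),y(t_E))=0,\qquad |u|\le 1,
\end{aligned}\tag{OCP}
$$

on $\Omega=(t_0,t_E)$, with $y\in H^1(\Omega)^n$ and a scalar control $u$. A solution $x^\star$ often has singular arcs, on which $|u^\star|<1$. Rapid oscillations of the control have almost no effect on the state or the cost there. Direct transcriptions can therefore return controls whose oscillations persist under mesh refinement. This is called *ringing*.

The penalty-barrier finite element method (PBF) of [15] minimizes

$$
\Phi(x):=F(x)+\frac{r(x)}{2\omega}+\tau\int_\Omega B(u)\,dt,
$$

where

$$
r(x):=\int_\Omega|e(x)|^2dt+|b(y(t_0),y(t_E))|^2,\qquad B(u):=-\log(1-u^2),
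$$

over piecewise polynomials of degree $p$. We have eliminated the slack variables $1\pm u$ of the format in [15].

The purpose of this construction is to rule out ringing, and the experiments in [15] support it. The theorems in [15], however, concern only $F(x_h)-F(x^\star)$ and $r(x_h)$. They leave open whether $u_h\to u^\star$.

### 1.2. Contributions

For singular arcs of order $k$, set $\mu:=\tau+h^{2k}$. As $h,\omega\to0$ with $0\le\tau\le\omega$, we show that the condition

$$
h^{2p}=o(\omega\mu)\qquad\text{and}\qquad\omega=o\big(\mu^{1-1/k}\big)\tag{C}
$$

decides the question.

- **Sufficiency (Theorem 2).** Under (C), $u_h\to u^\star$ in $L^2(\Omega)$. There may be infinitely many switches, and the mesh need not resolve any of them.
- **Necessity (Theorem 3).** If (C) fails, there is a problem with polynomial data for which the controls do not converge.
- **Order of convergence (Theorem 1).** Inside a singular arc, $u_h$ differs from a smooth function by $O(h^p/\sqrt{\omega\mu})$, up to an arbitrarily high power of $\mu$. That function and its derivatives are as accurate as the state, up to $O(\omega)$.

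Three parameter choices are of particular interest.

| Choice | Meaning of (C) |
|---|---|
| $\tau=\omega$, as in the experiments of [15] | $\omega\gg h^{\max\{p,\,2p-2k\}}$. Hence $\omega\gg h^p$ suffices for every $k$. |
| $\tau=0$, with the bounds imposed directly | $h^{2p-2k}\ll\omega\ll h^{2k-2}$. This is possible exactly when $p\ge2k$. |
| $\tau=h^s$, $\omega=h^{(1-\zeta)s}$, as in the analysis of [15] | (C) fails when $k\ge\max\{1/\zeta,s/2\}$. |

Thus an integral penalty does not exclude ringing by itself. Combined with a barrier of equal weight, it does so for arcs of every order.

### 1.3. Motivation from Scaling

The following heuristic explains (C). It is not used in the proofs.

An oscillation of unit amplitude and period $L\ge h$ costs about $L^{2k}$ in the objective and $\tau$ in the barrier. It can also lower $\Phi$ in two ways. It can make the trajectory easier to represent by polynomials, which gains up to $h^{2p}/\omega$. It can also exploit the permitted violation of the dynamics, which gains up to $\omega L^2$. Condition (C) says that both gains are negligible against the cost at every period.

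### 1.4. Literature on Integral Penalty Methods

Integral penalties for the dynamics go back to Balakrishnan [3]; see also Hager [8]. The analyses of PBF and of the quadrature penalty method [14, 15] measure convergence by optimality gap and feasibility residual. Suppression of ringing by these and related integrated residual methods is documented numerically in [15, 16, 17, 19]. We know of no theorem giving strong convergence of their controls on singular arcs.

Hanke and März [10] analyze least-squares collocation for higher-index differential-algebraic equations, where there is no objective. Malisani [13] studies logarithmic barriers for control-affine problems in function space, with exact dynamics and no mesh.

### 1.5. Literature on Non-Penalty Methods

High-order collocation theory such as [9] assumes strong convexity of the Hamiltonian, which excludes singular arcs. The closest convergence result known to us is Felgenhauer's [5]. It gives first-order convergence in $L^1$ for a discretization of semilinear bang-singular-bang problems under second-order conditions. The shooting method of [2] and the collocation method of [4] use a known arc structure.

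Several ideas used below are classical:

- the transformation of a singular problem into a regular one [7], and the notion of intrinsic order [12, 21];
- the regularizing effect of a strictly convex term [11, 20];
- interior finite element estimates [18];
- excess-decay iterations from regularity theory [6].

### 1.6. Notation

We write $\|\cdot\|_K$ for the norm of $L^2(K)$ and omit $K$ when $K=\Omega$. Meshes are quasi-uniform with largest element $h$. The degree $p\ge1$ is fixed. The space $\mathcal X_{h,p}$ consists of pairs $(y,u)$ of piecewise polynomials of degree at most $p$, where $y$ is continuous and $u$ may jump.

Throughout, $0\le\tau\le\omega$ and $\omega>0$. If $\tau=0$, the barrier is omitted. Fix a radius $R\in(0,\infty)$ and let

$$
\mathcal U:=\{x:\ \|y-y^\star\|_{L^\infty(\Omega)}\le R,\ |u|\le1\}.
$$

An *$\epsilon$-minimizer* is an $x_h\in\mathcal X_{h,p}\cap\mathcal U$ at which $\Phi$ is within $\epsilon$ of its minimum over this compact set. A *minimizer* has $\epsilon=0$. Constants $c,C>0$ may depend on the problem, $p$, $R$ and the quasi-uniformity constant, but not on $h,\omega,\tau,\epsilon$.

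Adjoin the running cost as a coordinate $y_0$ and define the vector fields

$$
X:=\partial_t+f\cdot\partial_y+f_0\partial_{y_0},\qquad G_0:=g\cdot\partial_y+g_0\partial_{y_0},\qquad G_{j+1}:=[X,G_j].
$$

### 1.7. Assumptions

**Definition 1 (Regular singular arc).** An open interval $J\subset\Omega$ is a *regular singular arc of order $k$* if $x^\star$ is smooth on $J$, $|u^\star|<1$ on $J$, and the following hold.

- **(S.1)** A solution $\lambda^\star$ of the adjoint equation $\dot\lambda=-\partial_y\big(f_0+g_0u^\star+\lambda\cdot(f+gu^\star)\big)$ satisfies $g_0+\lambda^\star\cdot g=0$ along the arc. Put $\pi:=(\lambda^\star,1)$.
- **(S.2)** $[G_0,G_j]=0$ near the arc for $j\le2k-2$, and $(-1)^k\langle\pi,[G_0,G_{2k-1}]\rangle>0$ along it.
- **(S.3)** The $y$-components of $G_0,\dots,G_{k-1}$ are linearly independent along the arc. The linearized dynamics are controllable on every subinterval of $J$.

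Our assumptions on (OCP) are as follows.

- **(A.1)** The functions $f_0,g_0,f,g$ are $C^\infty$, $b$ is continuous, and $x^\star$ is feasible.
- **(A.2)** $x^\star$ is the unique minimizer of (OCP) in $\mathcal U$.
- **(A.3)** There is at least one regular singular arc of order at most $k$, and $|u^\star|=1$ almost everywhere outside the union of such arcs.

Assumption (A.1) is always in force. The interior estimate uses neither (A.2) nor (A.3).

Condition (S.1) is the minimum principle in normal form. Condition (S.2) is intrinsic order $k$ together with the strengthened generalized Legendre–Clebsch condition. Its first part is void for $k=1$. Condition (S.3) is a real restriction, discussed in Section 5.

Assumption (A.2) involves no growth condition. For example, the Aly–Chan problem in [15] minimizes $\int_0^{\pi/2}(y_2^2-y_1^2)\,dt$ subject to $\dot y_1=y_2$, $\dot y_2=u$, $y(0)=(0,1)$. By Wirtinger's inequality its unique solution is $y_1=\sin t$. The Goh-transformed second variation vanishes in the direction $\sin t$, so it is not coercive. Nevertheless (A.1)–(A.3) hold with $k=1$. Fuller's chattering problem [21], on a sufficiently long horizon, satisfies them with $k=2$.

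### 1.8. Outline

Section 2 rewrites $\Phi$ near a singular arc. Section 3 proves the interior estimate and the sufficiency of (C). Section 4 proves necessity, and Section 5 concludes. Two constructions are deferred to the appendices.

## 2. Reformulation near a Singular Arc

Fix a point of a regular singular arc of order $k$, and translate time so that it is $t=0$. Put

$$
\delta:=\mu^{1/(2k)}\ge h.
$$

In the local analysis, $h$ and $\omega$ are small and all states are uniformly close to $y^\star$.

### 2.1. Normal Form

**Lemma 1 (Normal form).** Near $(0,y^\star(0))$ there is a smooth change of state coordinates $y=Y(t,w)$, with $w=(\xi,v_1,\dots,v_k)$ and $\xi\in\mathbb R^{n-k}$, in which the dynamics $\dot w=\mathbf f(t,w,u)$ read

$$
\dot\xi=\phi(t,\xi,v_1),\qquad \dot v_j=v_{j+1}\ \ (j<k),\qquad \dot v_k=a(t,w)+u .
$$

Moreover, $f_0+g_0u=\ell(t,\xi,v_1)+S_t+S_w\cdot\mathbf f$ for smooth functions $\ell$ and $S(t,w)$.

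Let $H(t,\xi,v,\psi):=\ell+\psi\cdot\phi$. There is a smooth $\psi^\star$ such that, along the arc,

$$
\dot\psi^\star=-H_\xi,\qquad H_v=0,\qquad H_{vv}>0 .
$$

The pair $(\phi_\xi,\phi_v)$ is controllable on every subinterval.

The proof is in Appendix A. If $n=k$, the variables $\xi,\psi$ are absent and the steps concerning them are void.

Near the arc, the Hessian of $H$ in $(\xi,v)$ is bounded below by a form $Q(d_\xi,d_1)=c|d_1|^2-C|d_\xi|^2$. Suppose that on $I=[t_-,t_+]\subset[-2\rho,2\rho]$ we have

$$
d_\xi(t_-)=0,\qquad |\dot d_\xi|\le C(|d_\xi|+|d_1|)+|d_\nu| .
$$

Gronwall's inequality gives

$$
\|d_\xi\|_{L^\infty(I)}^2\le C\rho\,\big(\|d_1\|_I^2+\|d_\nu\|_I^2\big),\tag{2.1}
$$

with $C$ independent of small $\rho$. We fix $\rho$ so small that $[-2\rho,2\rho]$ lies in the arc and in the chart, and that (2.1) implies

$$
\int_I Q\,dt\ge c\big(\|d_\xi\|_I^2+\|d_1\|_I^2\big)-C\|d_\nu\|_I^2 .\tag{2.2}
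$$

A *window* is an interval $I=[t_-,t_+]$ whose endpoints are mesh nodes with $\pm t_\pm\in[\rho,2\rho]$.

### 2.2. Penalty-Barrier Form

For any $x$, let $\nu:=\dot w-\mathbf f(t,w,u)$. Then $e(x)=Y_w\nu$, so $|e(x)|^2=|\nu|_M^2:=\nu^{\mathsf T}M\nu$ with $M:=Y_w^{\mathsf T}Y_w$. For $\lambda=(\psi,q_1,\dots,q_k)$ define

$$
P(t,w,\lambda):=-\tfrac12(S_w-\lambda)^{\mathsf T}M^{-1}(S_w-\lambda),\qquad
\mathcal H:=\ell+\lambda\cdot\mathbf f+\omega P+\tau B(u).
$$

For every smooth $\lambda(t)$, completing the square in $\nu$ gives

$$
f_0+g_0u+\frac{|e|^2}{2\omega}+\tau B(u)
=\frac{d}{dt}(S-\lambda\cdot w)+\mathcal H+\dot\lambda\cdot w+\frac{|\nu-\omega P_\lambda|_M^2}{2\omega}.\tag{2.3}
$$

We will compare $x_h$ with a finite-dimensional family of smooth, approximate extremals of $\mathcal H$. This family absorbs the errors that enter the arc from elsewhere. Fix an integer $N\ge2k$ and let $\theta^\star:=(\xi^\star(0),\psi^\star(0))$. Put $\varkappa:=\tau$ if $k=1$, and $\varkappa:=\omega$ if $k\ge2$.

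**Lemma 2 (Reference extremals).** There is a smooth function $(\bar w,\bar u,\bar\lambda)$ of $t\in[-2\rho,2\rho]$ and of $(\theta,\omega,\tau)$ near $(\theta^\star,0,0)$ with the following properties.

1. At $(\theta^\star,0,0)$ it equals $(w^\star,u^\star,(\psi^\star,0))$.
2. Along it, the defects $\dot{\bar w}-\mathcal H_\lambda$, $\ \dot{\bar\lambda}+\mathcal H_w$ and $\mathcal H_u$ are uniformly $O(\omega\varkappa^N)$.
3. The map $\theta\mapsto(\bar\xi(t_-),\bar\xi(t_+))$ is bi-Lipschitz on a fixed ball about $\theta^\star$. Its image contains a fixed ball about $(\xi^\star(t_-),\xi^\star(t_+))$. Both statements hold uniformly over windows and small $\omega$.

The proof is in Appendix B. We call the members of this family *references*. Given a reference, write

$$
\bar\nu:=\dot{\bar w}-\mathbf f(t,\bar w,\bar u),\qquad d=(d_\xi,d_1,\dots,d_k):=w-\bar w,\qquad d_u:=u-\bar u,\qquad d_\nu:=\nu-\bar\nu .
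$$

Property 2 gives $\bar\nu=O(\omega)$ and $\bar q_k=O(\omega)$. Subtracting the dynamics gives

$$
\begin{aligned}
\dot d_\xi&=O(|d_\xi|+|d_1|)+d_{\nu,\xi},\\
\dot d_j&=d_{j+1}+d_{\nu,j}\quad(j<k),\\
\dot d_k&=d_u+O(|d|)+d_{\nu,k}.
\end{aligned}\tag{2.4}
$$

Define

$$
\Psi_I(x):=\int_I\Big(\mathcal H(t,w,u,\bar\lambda)-\mathcal H(t,\bar w,\bar u,\bar\lambda)+\dot{\bar\lambda}\cdot d+\frac{|\nu-\omega P_\lambda(t,w,\bar\lambda)|_M^2}{2\omega}\Big)dt .
$$

If $x$ and $\tilde x$ agree outside $I$ and have the same states at $t_\pm$, then (2.3) yields

$$
\Phi(x)-\Phi(\tilde x)=\Psi_I(x)-\Psi_I(\tilde x).\tag{2.5}
$$

## 3. Finite Element Method

We measure the distance from a reference by

$$
D_K:=\|d_\xi\|_K^2+\|d_1\|_K^2+\|d_\nu\|_K^2,\qquad E_K:=D_K+\mu\|d_u\|_K^2,
$$

and call $E_K$ the *excess*. We will show that the excess of an $\epsilon$-minimizer halves, up to a consistency error, when the window shrinks slightly.

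The following hypotheses will be used, with $c_0$ sufficiently small:

$$
h+\omega\le c_0,\qquad \omega\le c_0\,\delta^{2k-2}=c_0\,\mu^{1-1/k},\tag{3.1}
$$

$$
\|y_h-y^\star\|_{L^\infty(J)}+\|e(x_h)\|_J\le c_0.\tag{3.2}
$$

Note that (3.1) implies $\varkappa\le\delta$.

### 3.1. Stability

**Lemma 3 (Intermediate derivatives).** On every interval $K\subset[-2\rho,2\rho]$ of sufficiently small length $L$,

$$
\sum_{j=1}^kL^{2j-1}\|d_j\|_{L^\infty(K)}^2\le C\big(D_K+L^{2k}\|d_u\|_K^2\big).\tag{3.3}
$$

Consequently, $\delta^{2k-2}\|d\|_I^2\le CE_I$ on every window.

*Proof.* Suppose $z_j'=z_{j+1}+\varrho_j$ on $[0,1]$ for $j\le k$, where $z_{k+1}:=0$. Then $z$ is uniformly within $C\|\varrho\|_{L^2}$ of a solution of the homogeneous system. Such a solution is determined by its first component, a polynomial of degree less than $k$. Hence

$$
\|z\|_{L^\infty}\le C(\|z_1\|_{L^2}+\|\varrho\|_{L^2}).
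$$

Apply this to $z_j(s)=L^{j-1}d_j(\inf K+Ls)$ and use (2.4). We obtain (3.3) with the additional term $CL^{2k+1}\sum_j\|d_j\|_{L^\infty(K)}^2$ on the right, which is absorbed for small $L$.

For the last assertion, partition $I$ into intervals with lengths in $[\delta,2\delta]$ and sum. ∎

**Lemma 4 (Inverse estimate).** If $x_h\in\mathcal X_{h,p}\cap\mathcal U$ satisfies (3.2), then on every window

$$
h^{2k}\|d_u\|_I^2\le C(D_I+h^N).
$$

*Proof.* By (3.2), $\|\dot y_h\|_I\le C$. On an element $T\subset I$, the polynomial $y_h$ therefore has oscillation $O(h^{1/2})$ and derivative $O(h^{-1/2})$.

Replace the inverse coordinate map by its Taylor polynomial of degree $2N+1$ at one point of the graph of $y_h|_T$. Also replace $\bar w$ by its Taylor polynomial of that degree. This shows that $d|_T$ is within $O(h^N)$, in $W^{1,\infty}(T)$, of a polynomial of fixed degree. The inverse inequality for polynomials then gives

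$$
h\|\dot d_j\|_I\le C\|d_j\|_I+Ch^N .
$$

By (2.4) and induction, $h^{j-1}\|d_j\|_I\le C(D_I^{1/2}+h^N)$ for $j\le k$. The last equation of (2.4) gives the same bound for $h^k\|d_u\|_I$. ∎

**Proposition 1 (Two-sided bound).** Assume (3.1), and let $I$ be a window.

(a) If $u$ takes values in a fixed compact subset of $(-1,1)$, then

$$
\Psi_I(x)\le C\big(E_I+\omega^{-1}\|d_\nu\|_I^2+\delta^N\big).
$$

(b) If $x_h\in\mathcal X_{h,p}\cap\mathcal U$ satisfies (3.2) and $d_\xi(t_-)=0$, then

$$
\Psi_I(x_h)\ge cE_I-C\delta^N .
$$

*Proof.* We have

$$
\mathcal H=H(t,\xi,v_1,\psi)+\sum_{j<k}q_jv_{j+1}+q_k\big(a(t,w)+u\big)+\omega P+\tau B(u).
$$

Expand in $(w,u)$ about the reference. By Lemma 2, the first-order terms in the integrand of $\Psi_I$ are $O(\delta^N)$. The remainders are as follows.

- The remainder of $H$ lies between $Q/2$ and $C(|d_\xi|^2+|d_1|^2)$.
- The remainder of $\bar q_ka+\omega P$ is $O(\omega|d|^2)$.
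- The remainder of $\tau B$ is at least $\tau|d_u|^2$, because $B''\ge2$. In case (a) it is at most $C\tau|d_u|^2$.

Furthermore,

$$
\nu-\omega P_\lambda(t,w,\bar\lambda)=d_\nu+O(\omega|d|+\omega\delta^N).
$$

Lemma 3 and (3.1) give $\omega\|d\|_I^2\le Cc_0E_I$. This proves (a).

In case (b), inequality (2.2) gives

$$
\Psi_I(x_h)\ge c\big(\|d_\xi\|_I^2+\|d_1\|_I^2\big)+\Big(\frac c\omega-C\Big)\|d_\nu\|_I^2+\tau\|d_u\|_I^2-Cc_0E_I-C\delta^N .
$$

By Lemma 4, the first three terms sum to at least $cE_I-Ch^N$. Taking $c_0$ small proves (b). ∎

### 3.2. Interpolation Error

We need a finite element function that takes given end values and quickly joins a reference. A smooth transition of width $L$ would have large higher derivatives, and its interpolation error would be multiplied by $1/\omega$. We avoid this by making the transition with a piecewise constant $k$th derivative.

**Lemma 5 (Discrete connection).** Let $I$ be a window. Prescribe end values $w^\pm=\bar w(t_\pm)+(0,d_1^\pm,\dots,d_k^\pm)$. There is $c_1>0$ such that the following holds. If

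$$
\delta\le L\le c_1,\qquad \alpha:=\sum_\pm\sum_{j=1}^kL^{2j-1}|d_j^\pm|^2\le c_1L^{2k+1},
$$

then there is a finite element function $\tilde x$ on $I$ with these end values that obeys the bounds defining $\mathcal U$ and satisfies

$$
|\tilde w-\bar w|+|\tilde u-\bar u|\le C\big(\sqrt{\alpha/L^{2k+1}}+h^p\big),\qquad|\tilde\nu-\bar\nu|\le Ch^p .\tag{3.4}
$$

If also (3.1) holds, then

$$
\Psi_I(\tilde x)\le C\big(\alpha+h^{2p}/\omega+\delta^N\big).\tag{3.5}
$$

*Proof.* **Boundary layers.** Since $L\ge h$, there are mesh nodes $t_i\in t_-+[(2i-1)L,2iL]$ for $i=1,\dots,k$. Let

$$
s_-(t)=\sum_{i=1}^k\beta_i^-(t_i-t)_+^k,\qquad s_-^{(j-1)}(t_-)=d_j^-\quad(j=1,\dots,k).
$$

After scaling by $L$, these conditions form a Vandermonde system whose nodes lie in $[1,2k]$ and are at least $1$ apart. It is uniformly invertible. Construct $s_+$ symmetrically at $t_+$. Both functions have support of length at most $2kL$ in $I$, and

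$$
|s_\pm^{(j)}|\le CL^{-j}\sqrt{\alpha/L}\qquad(0\le j\le k).\tag{3.6}
$$

**Matching $\xi$.** By controllability there are $\chi_1,\dots,\chi_{n-k}\in C_c^\infty(-\rho,\rho)$ whose linearized effects on $\xi(t_+)$ form a basis. Put $s=s_-+s_++\sum_i\beta_i\chi_i$, and define $\hat x$ by

$$
\begin{gathered}
\hat v_j=\bar v_j+s^{(j-1)},\qquad \dot{\hat\xi}=\phi(t,\hat\xi,\hat v_1)+\bar\nu_\xi,\qquad\hat\xi(t_-)=\bar\xi(t_-),\\
\hat u=\bar u+s^{(k)}+a(t,\bar w)-a(t,\hat w).
\end{gathered}
$$

Then $\hat\nu=\bar\nu$. For $\beta=0$, the mismatch $\hat\xi(t_+)-\bar\xi(t_+)$ is at most $C\|s_-+s_+\|_I\le C\sqrt\alpha$. Its derivative in $\beta$ is close to the uniformly invertible linearization along $x^\star$. The inverse function theorem therefore gives $\beta$ with $|\beta|\le C\sqrt\alpha$ for which the mismatch vanishes.

Thus $\hat x$ has the prescribed end values. From (3.6) and $\mu\le L^{2k}$ we obtain

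$$
|\hat w-\bar w|+|\hat u-\bar u|\le C\sqrt{\alpha/L^{2k+1}},\qquad E_I(\hat x)\le C\alpha+C\mu L^{-2k}\alpha\le C\alpha .
$$

**Interpolation.** On each element, $s_\pm$ are polynomials of degree at most $k$, and all their derivatives are bounded by (3.6). Hence the derivatives of $\hat y=Y(t,\hat w)$ and $\hat u$ up to order $p+1$ are bounded on each element, independently of $L$ and $h$.

Let $\tilde x$ be the elementwise Lagrange interpolant of $(\hat y,\hat u)$ at $p+1$ equidistant points including the endpoints. The errors in $y$, $\dot y$ and $u$ are $O(h^p)$, which gives (3.4).

For small $c_1$, the state $\tilde y$ stays within $R$ of $y^\star$, and $\tilde u$ stays in a fixed compact subset of $(-1,1)$. Proposition 1(a) gives (3.5). ∎

### 3.3. Optimality

Assume (3.1), and let $x_h$ be an $\epsilon$-minimizer satisfying (3.2). By Lemma 2, each window $I$ has a *matched reference*, for which $\bar\xi(t_\pm)=\xi_h(t_\pm)$. Its parameter satisfies

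$$
|\theta-\theta^\star|\le C\big(\|y_h-y^\star\|_{L^\infty(J)}+\omega\big).\tag{3.7}
$$

Let $\mathcal E(I)$ be the excess of $x_h$ on $I$ relative to this reference, and put

$$
\eta:=h^{2p}/\omega+\epsilon+\delta^N .
$$

**Proposition 2 (Excess decay).** There are $c_2,C_2>0$ with the following property. Let $I=[t_-,t_+]$ be a window, and let $\gamma>0$ satisfy $t_-+\gamma\le-\rho$ and $t_+-\gamma\ge\rho$. Suppose that

$$
L:=\max\big\{\delta,\ (\mathcal E(I)/\gamma)^{1/(2k)}\big\}\le c_2\gamma .
$$

Then there is a window $I'\subset I$, with endpoints within $\gamma$ of those of $I$, such that

$$
\mathcal E(I')\le\tfrac12\mathcal E(I)+C_2\eta .
$$

*Proof.* Write $\mathcal E=\mathcal E(I)$. Each of the two end strips of width $\gamma$ contains at least $\gamma/(2L)$ nonoverlapping closed intervals of length $L$. Choose one in each strip, $K_-$ and $K_+$, with $E_{K_\pm}\le2L\mathcal E/\gamma$. Choose nodes $t'_\pm\in K_\pm$ and set $I'=[t'_-,t'_+]$.

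By (2.1), $|d_\xi(t'_\pm)|\le C\sqrt{\mathcal E}$. By Lemma 2, the matched references of $I$ and $I'$ therefore differ by at most $C\sqrt{\mathcal E}$ in $C^1$. From now on use the matched reference of $I'$. We still have

$$
E_{K_\pm}\le CL\mathcal E/\gamma .
$$

The same bound holds for $L^{2k}\|d_u\|_{K_\pm}^2$. If $L=\delta$, this quantity is part of $E_{K_\pm}$. Otherwise $L^{2k}=\mathcal E/\gamma$, and it suffices to use $|d_u|\le2$. Lemma 3 now gives

$$
\sum_\pm\sum_{j=1}^kL^{2j-1}|d_j(t'_\pm)|^2\le CL\mathcal E/\gamma\le CL^{2k+1}.
$$

We apply Lemma 5 on $I'$ with the end values of $x_h$ and with layer width $\Lambda L$, where $\Lambda\ge1$ is a constant. The corresponding $\alpha$ satisfies

$$
\alpha\le C\Lambda^{2k-1}L\mathcal E/\gamma\le C\Lambda^{-2}(\Lambda L)^{2k+1}.
$$

The hypotheses of that lemma hold if we first fix $\Lambda$ large and then take $c_2$ small.

Replacing $x_h$ on $I'$ by $\tilde x$ produces an element of $\mathcal X_{h,p}\cap\mathcal U$. By (2.5), $\Psi_{I'}(x_h)\le\Psi_{I'}(\tilde x)+\epsilon$. Proposition 1(b) and (3.5) yield

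$$
\mathcal E(I')\le C(L/\gamma)\mathcal E+C\eta .
$$

Decrease $c_2$ so that $Cc_2\le1/2$. ∎

### 3.4. Convergence

**Theorem 1 (Interior estimate).** Let $J$ be a regular singular arc of order $k$, let $J'\subset J$ be a compact interval, and let $m\ge1$ be an integer. There are $c_0,C>0$ with the following property. Under (3.1), for every $\epsilon$-minimizer satisfying (3.2) there is a smooth function $\bar u$ such that

$$
\|u_h-\bar u\|_{J'}\le C\Big(\frac{h^p}{\sqrt{\omega\mu}}+\sqrt{\frac\epsilon\mu}+\mu^m\Big),\tag{3.8}
$$

$$
\|\bar u-u^\star\|_{C^m(J')}\le C\big(\|y_h-y^\star\|_{L^\infty(J)}+\omega\big).\tag{3.9}
$$

If $n=k$, the state error can be omitted from (3.9).

*Proof.* By a finite cover and a partition of unity, it suffices to treat $J'=[-\rho,\rho]$. Take $N=2k(2m+1)$. If $h^{2p}/\omega+\epsilon\ge\mu$, the assertion holds with $\bar u=u^\star$. We may therefore assume $\eta\le2\delta^{2k}$.

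Start with a window $I_0$ whose endpoints are within $h$ of $\pm2\rho$. By (3.1), (3.2) and (3.7), $\mathcal E(I_0)$ is as small as we wish if $c_0$ is small. Put

$$
\gamma_i:=\frac{\rho}{4(i+1)^2},\qquad\text{so that}\qquad\sum_{i\ge0}\gamma_i<\rho/2 .
$$

We claim that Proposition 2 can be applied successively with these widths as long as $\gamma_i\ge\sqrt\delta$, giving windows with

$$
\mathcal E(I_i)\le2^{-i}\mathcal E(I_0)+2C_2\eta .\tag{3.10}
$$

Given (3.10), the next step requires $\delta\le c_2\gamma_i$ and $\mathcal E(I_i)\le c_2^{2k}\gamma_i^{2k+1}$. The first inequality holds for small $\delta$. For the second, note that $2^{-i}\gamma_i^{-2k-1}$ is bounded in $i$, and that $\eta\gamma_i^{-2k-1}\le2\delta^{k-1/2}$. Both terms of (3.10) are therefore small enough when $c_0$ is small. This proves the claim.

The iteration runs for at least $c\delta^{-1/4}$ steps. Since $2^{-c\delta^{-1/4}}\le C\delta^N$, the last window has excess at most $C\eta$. Its matched reference satisfies $\mu\|u_h-\bar u\|_{J'}^2\le C\eta$, which is (3.8).

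Smooth dependence on $(\theta,\omega,\tau)$ and (3.7) give (3.9). If $n=k$, there is no parameter $\theta$. ∎

We next verify (3.2).

**Proposition 3 (Convergence of states).** Assume (A.1)–(A.3). Let $h,\omega,\epsilon\to0$ with $h^{2p}=o(\omega)$. Then all $\epsilon$-minimizers satisfy $r(x_h)=O(\omega)$, $y_h\to y^\star$ uniformly, and $u_h\rightharpoonup u^\star$ in $L^2(\Omega)$.

*Proof.* Choose a window in one singular arc. In the construction that follows, $k$ denotes the order of that arc.

Let $\check u$ be $1-\omega$ times the elementwise average of $u^\star$. Then $\check u\to u^\star$ in $L^2$, and $\tau B(\check u)\le\omega\log(1/\omega)\to0$. With this control, solve the dynamics forward from $y^\star(t_0)$ up to $t_-$, and backward from $y^\star(t_E)$ down to $t_+$. These solutions converge uniformly to $y^\star$. Their derivatives are bounded on each element, so their interpolants have residual $O(h^p)$.

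Choose the reference that matches their $\xi$-values at $t_\pm$. It converges to $x^\star$, so the remaining mismatches $d_j^\pm$ tend to zero. Let $L\ge\delta$ tend to zero so slowly that $\alpha=o(L^{2k+1})$, and connect the two pieces by Lemma 5. We use only (3.4), which does not require (3.1).

The resulting element of $\mathcal X_{h,p}\cap\mathcal U$ satisfies $b=0$ and has residual $O(\omega+h^p)$. It converges to $x^\star$ in $L^\infty\times L^2$, and its barrier term tends to zero. Hence

$$
\limsup\Phi(x_h)\le F(x^\star).
$$

Since $F$ is bounded on $\mathcal U$ and $B\ge0$, it follows that $r(x_h)=O(\omega)$. Thus $y_h$ is bounded in $H^1$. Every subsequence has a further subsequence along which $y_h$ converges uniformly and $u_h$ converges weakly. The problem is affine in $u$, so the limit is feasible, lies in $\mathcal U$, and has cost at most $F(x^\star)$. By (A.2) it equals $x^\star$. ∎

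**Theorem 2 (Convergence of controls).** Assume (A.1)–(A.3). Let $h,\omega\to0$ satisfy (C), and let $x_h$ be $\epsilon$-minimizers with $\epsilon=o(\mu)$. Then

$$
\|u_h-u^\star\|_{L^2(\Omega)}+\|y_h-y^\star\|_{H^1(\Omega)}\to0 .
$$

*Proof.* Proposition 3 applies. For $k'\le k$, the number $\mu'=\tau+h^{2k'}$ satisfies $\mu'\ge\mu$ and $(\mu')^{1-1/k'}\ge\mu^{1-1/k}$ once $h,\mu\le1$. Thus (C) and $\epsilon=o(\mu)$ persist for all lower orders.

Theorem 1 gives $L^2$ convergence on compact subintervals of every arc in (A.3). The controls are bounded, so this extends to the union of the arcs.

Almost everywhere on the remaining set, $|u^\star|=1$ and hence $|u_h-u^\star|^2\le2(1-u_hu^\star)$. The integral of the right side over that set tends to zero by weak convergence.

Finally, $\dot y_h=f(t,y_h)+g(t,y_h)u_h+e(x_h)\to\dot y^\star$ in $L^2$. ∎

**Corollary 1 (Order of convergence).** Assume (A.1)–(A.3) for some $k$. Let $\tau=\omega=h^s$ with $0<s<p$, and let $x_h$ be minimizers. On compact subintervals of regular singular arcs:

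1. $u_h$ is within $O(h^{p-s})$, in $L^2$, of a smooth function satisfying (3.9).
2. If $s<p-\frac12$, then $u_h\to u^\star$ uniformly.
3. If the arc has order $n$ and $s=p/2$, the $L^2$ error of $u_h$ is $O(h^{p/2})$.

*Proof.* Use Proposition 3 and Theorem 1 with $m$ large, noting that $\mu\ge\omega$. This gives the first and third assertions. For the second, apply the $L^2$–$L^\infty$ inverse inequality to the difference between $u_h$ and the interpolant of $\bar u$, on a slightly larger interval. ∎

The third assertion applies to Fuller's problem. Its singular arc is thus computed to high order on a uniform mesh, although infinitely many switches precede it.

### 3.5. Numerical Quadrature

Theorem 2 and Corollary 1 remain valid if $F$ and $r$ are evaluated by a Gauss rule with a fixed number $n_q\ge4p^2+1$ of points per element. As in the analysis of [15], the barrier is integrated exactly.

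To see this, note that the rule is exact for $|\dot y|^2$. A bound on either $\Phi$ or its quadrature version therefore bounds $\|\dot y\|$ on $\mathcal X_{h,p}\cap\mathcal U$. The oscillation of $y$ on each element is then $O(h^{1/2})$.

On each element, replace $f_0,g_0,f,g$ by their Taylor polynomials of degree $4p-1$. This changes their values by $O(h^{2p})$ and produces integrands of degree at most $8p^2$, which the rule integrates exactly. The two functionals thus differ by $O(h^{2p}/\omega)$ on these sublevel sets.

The proof of Proposition 3 shows that $\min\Phi$ is bounded above. Hence a minimizer of the quadrature version is an $\epsilon$-minimizer with $\epsilon=O(h^{2p}/\omega)$, and (3.8) is unchanged.

### 3.6. On Local Minimizers

Assumption (A.2) holds at every strict strong local minimizer of (OCP) if $R$ is small. By Proposition 3, the constraint $\|y-y^\star\|_{L^\infty}\le R$ is eventually inactive. Each such solution satisfying (A.3) is therefore a strong limit of local minimizers of the unrestricted discrete problem. We make no assertion about other stationary points.

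## 4. Necessity of the Parameter Condition

**Theorem 3 (Ringing).** Fix $p,k\ge1$. Take uniform meshes on $(0,1)$ and parameters with $h,\omega\to0$ and $0\le\tau\le\omega$, for which (C) fails. Then there is a problem with polynomial data such that:

- (A.1)–(A.3) hold for every $R$, with $u^\star=0$;
- $(0,1)$ is a regular singular arc of order $k$;
- no sequence of minimizers satisfies $u_h\to0$ in $L^2$.

If $h^{2p}=o(\omega)$, Proposition 3 shows that the states still converge and that $u_h\rightharpoonup0$. The failure is then a persistent oscillation.

Both examples come from the chain

$$
\dot w_i=w_{i+1}\ \ (i<n),\qquad\dot w_n=u,\qquad w(0)=0,\qquad F=\tfrac12\|w_{n-k+1}\|^2 .\tag{4.1}
$$

Its unique solution is zero. The fields $G_0,\dots,G_{k-1}$ are constant. For $k\le j\le2k-1$, the field $G_j$ is a constant field plus $(-1)^kw_{n-2k+1+j}\,\partial_{y_0}$. Hence (S.1)–(S.3) hold. These conditions are invariant under changes of state coordinates and under adding a total derivative to the cost.

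We also use Prouhet–Thue–Morse signs [1]. Let $T_s$ denote translation by $s$, and call

$$
\tfrac12\prod_{j=0}^{n-1}(1-T_{2^jL})\,\mathbf 1_{[0,L)}
$$

a *block of step $L$*. It takes the values $\pm\frac12$ on $[0,2^nL)$ and is orthogonal to polynomials of degree less than $n$. For $1\le j\le n$, its $j$-fold integral therefore vanishes at both ends and is $O(L^j)$.

### 4.1. Penalty Parameter Too Small

Suppose that $h^{2p}/\omega\ge c_*\mu$ along a subsequence, with $c_*>0$. We choose coordinates in which a ringing trajectory is easier to approximate than the optimal one.

Take $n=4p+k$ in (4.1). Define

$$
Q_i(t,z)=t^{i-1}z,\qquad Q_{p+i}(t,z)=t^{i-1}(t^2-4z^2)\qquad(1\le i\le p),
$$

and $Q_i=0$ for $i>2p$. With constants $A\ge1$ and $\kappa\in(0,1)$ to be chosen, state the problem in the variables

$$
y_i=A\kappa_i\big(w_i+Q_i(t,w_n)\big),\qquad \kappa_{n-p}=\kappa,\quad\kappa_i=1\ \text{ otherwise},
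$$

and take $b=y(0)$. This change of coordinates and its inverse are polynomial. With $w_{n+1}:=u$ and $\nu_i:=\dot w_i-w_{i+1}$, the residual is

$$
e_i=A\kappa_i\big(\nu_i+\partial_zQ_i(t,w_n)\,\nu_n\big).\tag{4.2}
$$

In this subsection, $c$ and $C$ are independent of $A$ and $\kappa$.

**Upper bound.** Let $u$ repeat the block of step $h$ periodically, and let $w=O(h)$ solve (4.1). On each element, $w_n$ is affine with slope $\pm\frac12$. Hence $t^2-4w_n^2$ is affine too, and every $Q_i(t,w_n)$ has degree at most $p$. Interpolating $w$ therefore gives a finite element state $y$, with $\nu_n=0$.

Before interpolation, $w_i^{(p+1)}$ is $O(h)$ for $i<n-p$, equals $\pm\frac12$ for $i=n-p$, and vanishes for $i>n-p$. After interpolation, (4.2) gives $\|e\|\le CA(\kappa+h)h^p$. Also $w_{n-k+1}=O(h^k)$. This function lies in $\mathcal U$ for small $h$, so minimizers satisfy

$$
\Phi(x_h)\le C\mu+CA^2(\kappa+h)^2\frac{h^{2p}}\omega\le C\big(c_*^{-1}+A^2(\kappa+h)^2\big)\frac{h^{2p}}\omega .\tag{4.3}
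$$

**Lower bound.** Suppose that $u_h\to0$ in $L^2$, and let $w,\nu,e$ now belong to $x_h$. All terms of $\Phi$ are nonnegative, so (4.3) gives $r(x_h)\to0$. Using (4.2) first for $i=n$ and then for the other indices, we get $\nu\to0$ in $L^2$, $w\to0$ uniformly, and $\dot w_n\to0$ in $L^2$. Since $3p<n-p$, we also have $\|\nu_j\|\le C\|e\|/A$ for $j\le3p$.

On each element, the $w_i$ and $\nu_i$ are polynomials of degree at most $3p$. For $i\le2p$, the identity $y_i^{(p+1)}=0$ gives

$$
-\frac{d^{p+1}}{dt^{p+1}}Q_i(t,w_n)=w_i^{(p+1)}=w_{i+p+1}+\sum_{l=0}^p\nu_{i+l}^{(p-l)} .
$$

By the inverse inequality, the $L^2$ norm of this elementwise derivative is at most $Ch^{-p}\|e\|/A+o(1)$.

For any smooth $W$, Leibniz's rule expresses the functions $(t^iW)^{(p+1)}$, $0\le i<p$, through $W^{(p+1)},\dots,\ddot W$. The system is triangular with a nonzero constant diagonal. Hence

$$
|\ddot W|\le C\sum_{i=0}^{p-1}\big|(t^iW)^{(p+1)}\big| .
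$$

Apply this elementwise to $W_1=w_n$ and $W_2=t^2-4w_n^2$, and integrate the identity

$$
2-8\dot w_n^2=\ddot W_2+8w_n\ddot W_1 .
$$

We obtain $2\le Ch^{-p}\|e\|/A+o(1)$. Thus $\Phi(x_h)\ge cA^2h^{2p}/\omega$ for small $h$. This contradicts (4.3) if $\kappa$ is chosen small and $A$ large.

### 4.2. Penalty Parameter Too Large

In the remaining case, $h^{2p}=o(\omega\mu)$, while $\omega\ge c_*\mu^{1-1/k}$ along a subsequence. This forces $k\ge2$. Put $\Delta:=\omega^{1/(2k-2)}$. Along the subsequence,

$$
h\le C\Delta,\qquad \tau+h^{2p}/\omega\le C\Delta^{2k}.
$$

Take $n=k$, $y=w$ and $b=y(0)$ in (4.1), and change the objective to

$$
F(x)=\int_0^1\big(\tfrac12y_1^2+Ay_ku\big)\,dt,\qquad A\ge1 .
$$

On feasible trajectories, $F=\frac12\|y_1\|^2+\frac A2y_k(1)^2$. This is therefore a convex linear-quadratic problem with unique solution zero. For arbitrary $x$,

$$
F(x)=\tfrac12\|y_1\|^2+\tfrac A2\big(y_k(1)^2-y_k(0)^2\big)-A\int_0^1y_ke_k\,dt .\tag{4.4}
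$$

**Upper bound.** Choose a multiple $L$ of $h$ with $\Delta\le L\le\Delta+h$. Let $\dot y_k$ consist of as many complete blocks of step $L$ as fit into $(0,1)$, followed by zero. Obtain $y_k,\dots,y_1$ by integration from zero, and interpolate. Set

$$
u=\dot y_k-A\omega y_k .
$$

The functions $y_k$ and $u$ are piecewise affine, so they are represented exactly. For small $h$ and $\omega$, this element lies in $\mathcal U$ and has $|u|\le\frac34$. It satisfies $y(0)=y(1)=0$ and

$$
e_k=A\omega y_k,\qquad e_j=O(h^p)\ \ (j<k),\qquad\|y_1\|^2\le CL^{2k},\qquad\|y_k\|^2\ge cL^2 .
$$

By (4.4), minimizers satisfy

$$
\Phi(x_h)\le C\Delta^{2k}-\tfrac12A^2\omega\|y_k\|^2\le(C-cA^2)\Delta^{2k},
$$

with $c,C$ independent of $A$. Fix $A$ so large that $\Phi(x_h)\le-\Delta^{2k}$.

**Lower bound.** For $A\omega\le1$, identity (4.4) and Young's inequality give, for every $x$,

$$
\Phi(x)\ge\tfrac12\|y_1\|^2+\frac{\|e\|^2}{4\omega}-A^2\omega\|y_k\|^2 .
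$$

The proof of Lemma 3, applied to this chain and summed over a partition, gives a constant $C_3$ such that for every small $L'$,

$$
(L')^{2k-2}\|y_k\|^2\le C_3\big(\|y_1\|^2+\|e\|^2+(L')^{2k}\|u\|^2\big).
$$

Choose $(L')^{2k-2}=2C_3A^2\omega$. For $\omega\le\frac12$ we obtain

$$
\Phi(x)\ge-\tfrac12(L')^{2k}\|u\|^2=-C_A\Delta^{2k}\|u\|^2,
$$

where $C_A>0$ does not depend on $h,\omega,\tau$. Comparison with the upper bound gives $\|u_h\|^2\ge1/C_A$ along the subsequence. This completes the proof of Theorem 3. ∎

## 5. Conclusions

For problems satisfying (A.1)–(A.3), condition (C) characterizes the parameter sequences for which PBF always yields convergent controls. The rule $\tau=\omega\gg h^p$ satisfies it without knowledge of the order of the arcs or of the switching structure. Inside an arc, errors from unresolved junctions affect the control only through a smooth term, up to the remainder in (3.8).

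The class treated here is narrower than the general format of [15]. We have considered one input, explicit dynamics and no state constraints. Controllability in (S.3) excludes arcs that are already singular for the dynamics alone, such as those of minimum-time problems and of Goddard's problem in Mayer form. We have also used the discontinuous control space from the analysis in [15], whereas the experiments there use continuous controls. Whether (C) remains the exact condition in these other settings is open.

## Appendix A. Proof of Lemma 1

The Jacobi identity gives $[X,[G_i,G_j]]=[G_{i+1},G_j]+[G_i,G_{j+1}]$. Induction on $i+j$, using (S.2), yields

$$
[G_i,G_j]=0\quad(i+j\le2k-2),\qquad[G_{k-1},G_k]=(-1)^{k-1}[G_0,G_{2k-1}].
$$

Thus $G_0,\dots,G_{k-1}$ commute. They have no $t$-component, are invariant under translation in $y_0$, and have independent $y$-components. Flowing along them from a transversal gives coordinates $(t,\xi,z_1,\dots,z_k,\tilde y_0)$ in which $G_j=(-1)^j\partial_{z_{k-j}}$ for $j<k$. Here $(\xi,z)$ depends only on $(t,y)$, and $\tilde y_0=y_0-S(t,y)$.

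The relations $G_{j+1}=[X,G_j]$ become $\partial_{z_i}X=\partial_{z_{i-1}}$ for $2\le i\le k$, where $X$ is differentiated coefficientwise. With $z_{k+1}:=0$, it follows that

$$
X=\partial_t+\phi(t,\xi,z_1)\cdot\partial_\xi+\sum_{i=1}^k\big(z_{i+1}+a_i(t,\xi,z_1)\big)\partial_{z_i}+\ell(t,\xi,z_1)\,\partial_{\tilde y_0}.
$$

Set $v_j:=X^{j-1}z_1$. Then $v_j-z_j$ depends only on $(t,\xi,z_1,\dots,z_{j-1})$. Hence $(\xi,v)$ are state coordinates, and the dynamics and cost have the asserted form.

Along the arc,

$$
\frac d{dt}\langle\pi,G\rangle=\langle\pi,[X+u^\star G_0,G]\rangle
$$

for every field $G$ without $t$-component. Conditions (S.1) and (S.2) thus give $\langle\pi,G_j\rangle=0$ for $j\le2k-1$. In the coordinates $(\xi,z,\tilde y_0)$ we therefore have $\pi=(\psi^\star,0,1)$.

Taking $G=\partial_{\xi_i}$ gives $\dot\psi^\star=-H_\xi$. Since $G_k=(-1)^k\partial_{z_1}X$, we get $H_v=0$. Since $[G_{k-1},G_k]=-\partial_{z_1}^2X$, we get

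$$
H_{vv}=(-1)^k\langle\pi,[G_0,G_{2k-1}]\rangle>0 .
$$

Finally, the control acts on $\xi$ only through $v_1$. Controllability of the full linearization therefore implies that of $(\phi_\xi,\phi_v)$. ∎

## Appendix B. Proof of Lemma 2

Write $Z=(w,u,\lambda)$. The equations $\dot w=\mathcal H_\lambda$, $\dot\lambda=-\mathcal H_w$, $\mathcal H_u=0$ are equivalent to

$$
\begin{gathered}
q_k=\varrho_u,\qquad\dot q_j+q_{j-1}=\varrho_{v_j}\ \ (2\le j\le k),\qquad\dot q_1+H_v=\varrho_{v_1},\\
\dot\xi-\phi=\varrho_\psi,\qquad\dot\psi+H_\xi=\varrho_\xi,\\
\dot v_j-v_{j+1}=\varrho_{q_j}\ \ (j<k),\qquad\dot v_k-a-u=\varrho_{q_k},
\end{gathered}\tag{B.1}
$$

with right side $\varrho=\varrho(Z)$ given by

$$
\varrho_u=-\tau B'(u),\qquad\varrho_w=\tau B'(u)a_w-\omega P_w,\qquad\varrho_\lambda=\omega P_\lambda .
$$

**Prescribed right side.** First regard $\varrho$ as a given small smooth function of $t$, and impose $(\xi,\psi)(0)=\theta$. Then (B.1) can be solved in the following order.

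1. Determine $q_k,\dots,q_1$ by differentiation.
2. Use $H_{vv}>0$ to solve the equation for $v_1$ in terms of $(t,\xi,\psi)$.
3. Solve the resulting initial value problem for $(\xi,\psi)$.
4. Determine $v_2,\dots,v_k,u$ by differentiation.

The solution operator is locally Lipschitz from $C^{j+2k}$ to $C^j$ for every $j$. It also preserves smooth dependence on parameters.

**Iteration.** Let $k\ge2$. Let $Z^0$ be the solution for $\varrho=0$, and let $Z^{i+1}$ be the solution for the prescribed right side $\varrho(Z^i)$. Since $\tau\le\omega$, the map $Z\mapsto\varrho(Z)$ and its Lipschitz constant are $O(\omega)$. Induction gives $Z^{i+1}-Z^i=O(\omega^{i+1})$ in every $C^j$. The defect of $Z^N$ is therefore

$$
\varrho(Z^{N-1})-\varrho(Z^N)=O(\omega^{N+1}).
$$

For $k=1$, keep the terms containing $\omega P$ on the left side of (B.1). They depend only on $(t,\xi,v_1,\psi,q_1)$, so the same four steps apply for small $\omega$. The remaining right side is $O(\tau)$, and the iteration gives the defect $O(\tau^{N+1})$.

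In both cases, $Z^N$ has properties 1 and 2.

**End values.** For property 3, use the inverse function theorem and the compactness of the range of $(t_-,t_+)$. It suffices to show that the derivative in $\theta$ at $(\theta^\star,0,0)$ is injective. An element of its kernel gives variations with $\xi'(t_\pm)=0$ and

$$
\begin{aligned}
\dot\xi'&=\phi_\xi\xi'+\phi_vv',\\
-\dot\psi'&=H_{\xi\xi}\xi'+H_{\xi v}v'+\phi_\xi^{\mathsf T}\psi',\\
0&=H_{v\xi}\xi'+H_{vv}v'+\phi_v^{\mathsf T}\psi' .
\end{aligned}
$$

Then $-\frac d{dt}(\psi'\cdot\xi')$ equals the Hessian form of $H$ evaluated at $(\xi',v')$. Its integral over $[t_-,t_+]$ vanishes, so (2.2) gives $\xi'=0$ and $v'=0$. What remains is $-\dot\psi'=\phi_\xi^{\mathsf T}\psi'$ with $\phi_v^{\mathsf T}\psi'=0$. Controllability forces $\psi'=0$. ∎
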